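\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}
\newcommand{\oP}{o_{\mathbb P}(1)}

\begin{document}

\title[The self-similarity test via moments]{A proof by moments for the null limit of the self-similarity test for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In large samples, a test for normality is usually calibrated by the limit distribution of its statistic. The statistic of the Self-Similarity Test for Normality (SSTN) of Anarat and Schwender is a maximum of weighted $L^2$-discrepancies, each standardized by its exact null mean and variance. Its limit theory must therefore provide convergence of moments in addition to convergence in distribution.

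In this article, we give a short and self-contained proof of the limit theorem for the SSTN in which a single computation provides both. Every moment of a discrepancy is an integral of expectations that involve only finitely many arguments of the empirical characteristic function. These expectations converge by the ordinary central limit theorem and an elementary identity for the standardized residuals. The method of moments then yields the limit distribution.

The argument needs neither weak convergence in a function space nor a uniform remainder estimate, and it treats the original and the linearized statistic together.
\end{abstract}

\maketitle

\section{Introduction}

Whether a sample can be regarded as normal is one of the standard questions of applied statistics. Tests that answer it by means of the empirical characteristic function are attractive, because a characteristic function always exists and determines the distribution. Their finite-sample null distributions are rarely known explicitly, so that their use rests on simulation and on limit theorems.

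Several such tests are available. Murota and Takeuchi \cite{murota} work with the studentized empirical characteristic function, and Epps and Pulley \cite{epps} integrate its weighted squared distance from the normal characteristic function. Meintanis, Ngatchou-Wandji, and Taufer \cite{meintanis} test for stable laws through a characterizing property of their characteristic functions. The Self-Similarity Test for Normality (SSTN) of Anarat and Schwender \cite{sstn} compares the characteristic functions of normalized sums of $m$ and of $m+1$ draws from the standardized sample. Null limits of weighted $L^2$-statistics of this kind are commonly obtained from a central limit theorem in a space of continuous functions or in a Hilbert space, or from the theory of $V$-statistics with estimated parameters \cite{henzewagner,review}.

For the SSTN, however, a weak limit of the discrepancies is not enough, since they are standardized by their exact means and variances. The main theorem of \cite{sstn}, Theorem~3 there, is reached through seven preliminary results. These comprise a functional central limit theorem, a linearization whose remainder is controlled in the supremum norm, uniform integrability statements, separate results for convergence in distribution and for convergence of moments, and a comparison of the statistic with its linearized version. We know of no other proof of this theorem. Our description refers to the results stated in the main text of \cite{sstn}, as we have not seen the supplement that contains their proofs.

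In this article, we reverse the order of the argument. Since moments have to be shown to converge anyway, we show this first and deduce the weak limit from it. By Fubini's theorem, it then suffices to study the empirical characteristic function at finitely many points, and no tightness argument is required. Two further observations keep the proof short. The squared distance between a normal sample and its standardized residuals is given by an exact formula, which yields the moment bounds without any inverse moment of the sample variance. Moreover, factorizing $a^m-b^m$ expresses the discrepancies through the empirical characteristic process with bounded coefficients and without a remainder. No result of \cite{sstn} is used.

The individual tools are known, and our contribution is their combination. The pointwise expansion in Proposition~\ref{prop:U} is classical \cite{murota,henzewagner}, and controlling such expansions by the squared differences between residuals and observations is a standard device, used for example by D\"orr, Ebner, and Henze \cite{doerr}. That standardization removes the Hermite components of degree at most two is central to the recent work of Gkoumas, Papadatos, and Trevezas \cite{gkoumas} and of Ebner et al.\ \cite{spectral}. The factors $m^{1-j/2}$ that appear below are the eigenvalues familiar from the renormalization approach to the central limit theorem \cite{jona}. Identifying the limit of an integral functional by its moments is an old technique \cite{darling}, and Grinblat \cite{grinblat} and Cremers and Kadelka \cite{cremers} showed in general that finite-dimensional convergence and integrability conditions suffice for such functionals.

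Section~\ref{s:main} recalls the SSTN and states four short auxiliary results, followed by the limit theorem. Section~\ref{s:conclusions} discusses the scope of the argument. All proofs are given in full in the Supplementary Material, which is included at the end of this article.

\section{Limit theory for the Self-Similarity Test for Normality}\label{s:main}

\subsection{Test statistic and its linearized form}

Throughout, $X_1,\dots,X_n$, $n\ge2$, are independent $\mathcal N(\mu,\sigma^2)$ random variables with $\sigma>0$, sample mean $\bar X$, and sample variance $S_X^2=n^{-1}\sum_k(X_k-\bar X)^2$. With the residuals $R_k=(X_k-\bar X)/S_X$, put
\[
\widehat\psi_X^*(t)=\frac1n\sum_{k=1}^n e^{itR_k},\qquad
\psi_0(t)=e^{-t^2/2},\qquad
U_n(t)=\sqrt n\,\bigl(\widehat\psi_X^*(t)-\psi_0(t)\bigr).
\]
The law of the residuals, and hence of every statistic below, does not depend on $(\mu,\sigma)$.

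Fix $M\in\mathbb N$ and $\tau\in(0,\infty)$. All integrals with respect to $t$ are taken over $[-\tau,\tau]$. (The bound $\tau$ is called $T$ in \cite{sstn}; we reserve that letter for the limit statistic.) For $m=1,\dots,M$, the iterative discrepancies and their linearizations are built from
\begin{align*}
D_m^{(n)}(t)&=\widehat\psi_X^*\bigl(t/\sqrt{m+1}\bigr)^{m+1}-\widehat\psi_X^*\bigl(t/\sqrt m\bigr)^m,\\
H_m^{(n)}(t)&=(m+1)\,\frac{U_n(t/\sqrt{m+1})}{\psi_0(t/\sqrt{m+1})}-m\,\frac{U_n(t/\sqrt m)}{\psi_0(t/\sqrt m)}.
\end{align*}
Given a weighting function $w$, the corresponding discrepancy measures are
\[
\Delta_m^{(n)}=\int w(t)\,|D_m^{(n)}(t)|^2\,dt,\qquad
Q_m^{(n)}=\int w(t)\,\psi_0(t)^2\,|H_m^{(n)}(t)|^2\,dt .
\]
The SSTN uses $w(t)=e^{-\beta t^2}$. We allow every real-valued integrable $w$ that does not agree almost everywhere with an odd function. This exclusion is necessary: $|D_m^{(n)}|^2$ and $|H_m^{(n)}|^2$ are even, so both measures vanish for odd $w$ and cannot be standardized.

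The standardized discrepancies are
\[
T_m^{(n)}=\frac{\Delta_m^{(n)}-\E[\Delta_m^{(n)}]}{\sqrt{\Var(\Delta_m^{(n)})}},\qquad
\widetilde T_m^{(n)}=\frac{Q_m^{(n)}-\E[Q_m^{(n)}]}{\sqrt{\Var(Q_m^{(n)})}},
\]
and the test statistic and its linearized form are $T^{(n)}=\max_m|T_m^{(n)}|$ and $\widetilde T^{(n)}=\max_m|\widetilde T_m^{(n)}|$.

\subsection{Pointwise limits of the discrepancies}

Let $F_n$ and $F$ be $\mathbb C^d$-valued processes with continuous paths on $[-\tau,\tau]$. We write $F_n\rightsquigarrow F$ if
\begin{enumerate}
\item[(i)] the finite-dimensional distributions of $F_n$ converge to those of $F$, and
\item[(ii)] $\sup_n\sup_{|t|\le\tau}\E\bigl[|F_n(t)|^p\bigr]<\infty$ for every $p\ge1$.
\end{enumerate}
In (ii), the supremum over $t$ is outside the expectation, so that both conditions concern only finitely many values of $t$ at a time.

To describe the limit of $U_n$, let $N_3,N_4,\dots$ be independent standard normal variables and define
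\begin{equation}\label{f:G0}
G_0(t)=\psi_0(t)\sum_{j\ge3}\frac{(it)^j}{\sqrt{j!}}\,N_j,\qquad |t|\le\tau .
\end{equation}
The variable $\Xi=\sum_{j\ge3}\tau^j|N_j|/\sqrt{j!}$ has finite mean. Hence the series converges uniformly almost surely, and $G_0$ is a centered Gaussian process with continuous paths.

\begin{proposition}\label{prop:U}
It holds that $U_n\rightsquigarrow G_0$.
\end{proposition}

In \cite{sstn}, the process $G_0$ is written as
\[
e^{-it\mu/\sigma}\,G(t/\sigma)-\frac{it}{\sigma}\,\psi_0(t)\,Y_1+\frac{t^2}{\sigma}\,\psi_0(t)\,Y_2,
\]
where $(G,Y_1,Y_2)$ is the joint limit of the centered and $\sqrt n$-scaled empirical characteristic function, mean, and standard deviation of $X_1,\dots,X_n$. Inserting these three sample quantities in place of their limits gives exactly the leading term in \eqref{f:expansion} below. Thus \eqref{f:G0} has the same law as the process in \cite{sstn}.

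Replacing $U_n$ by $G_0$ in the definition of $H_m^{(n)}$ gives the process
\begin{equation}\label{f:Hm}
H_m(t)=\sum_{j\ge3}\lambda_{m,j}\,\frac{(it)^j}{\sqrt{j!}}\,N_j,\qquad
\lambda_{m,j}=(m+1)^{1-j/2}-m^{1-j/2}\in(-1,0).
\end{equation}
The next lemma shows that the discrepancies and their linearizations share the limit $\psi_0H_m$.

\begin{lemma}\label{lem:D}
As processes with values in $\mathbb C^{2M}$,
\[
\bigl(\sqrt n\,D_m^{(n)},\ \psi_0H_m^{(n)}\bigr)_{m\le M}\ \rightsquigarrow\ \bigl(\psi_0H_m,\ \psi_0H_m\bigr)_{m\le M}.
\]
\end{lemma}

\subsection{Asymptotic null distribution}

The step from pointwise limits to integrals is made on the level of moments.

\begin{lemma}\label{lem:int}
If $F_n$ and $F$ are real-valued and $F_n\rightsquigarrow F$, then for every $r\in\mathbb N$ the following moments are finite and satisfy
\[
\E\Bigl[\Bigl(\int w(t)F_n(t)\,dt\Bigr)^r\Bigr]\ \longrightarrow\ \E\Bigl[\Bigl(\int w(t)F(t)\,dt\Bigr)^r\Bigr].
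\]
\end{lemma}

To turn this into convergence in distribution and to standardize, we need two properties of the limit variables
\[
Q_m=\int w(t)\,\psi_0(t)^2\,|H_m(t)|^2\,dt,\qquad m=1,\dots,M.
\]
Both can be read off from the series \eqref{f:Hm}.

\begin{lemma}\label{lem:Q}
There is a constant $K<\infty$ such that $\E[|Q_m|^r]\le K^r\,r!$ for all $m$ and $r\in\mathbb N$. Moreover, the distribution of $Q_m$ has no atoms. In particular, $0<\Var(Q_m)<\infty$.
\end{lemma}

We may therefore define
\[
T_m=\frac{Q_m-\E[Q_m]}{\sqrt{\Var(Q_m)}}\qquad\text{and}\qquad T=\max_{1\le m\le M}|T_m| .
\]
The following theorem contains Theorem~3 of \cite{sstn}.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent $\mathcal N(\mu,\sigma^2)$ random variables. Then $T_m^{(n)}$ and $\widetilde T_m^{(n)}$ are well-defined for all sufficiently large $n$, and, as $n\to\infty$,
\begin{equation}\label{f:main}
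\bigl(T_1^{(n)},\dots,T_M^{(n)},\ \widetilde T_1^{(n)},\dots,\widetilde T_M^{(n)}\bigr)\ \dto\ \bigl(T_1,\dots,T_M,\ T_1,\dots,T_M\bigr).
\end{equation}
In particular, $T^{(n)}\dto T$ and $\widetilde T^{(n)}\dto T$.
\end{theorem}

Since the two halves of the limit in \eqref{f:main} coincide, the asymptotic equivalence $T^{(n)}-\widetilde T^{(n)}\to0$ in probability follows without further work. By Lemma~\ref{lem:Q}, $T$ has no atoms. Rejecting normality when either statistic exceeds the $(1-\alpha)$-quantile of $T$ therefore gives a test whose size tends to $\alpha\in(0,1)$.

\section{Conclusions}\label{s:conclusions}

We have derived the asymptotic null distribution of the SSTN from the finite-dimensional central limit theorem and the method of moments. The moments that the standardization requires also identify the limit law, so that one passage to the limit replaces the separate treatments of weak convergence, moment convergence, and the linearized statistic.

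The argument does not give convergence of $U_n$ in the supremum norm, which the theorem does not need. Like Theorem~3 of \cite{sstn}, it concerns fixed $M$ and $\tau$ and the exact integrals, and it does not assess the grid and Monte Carlo approximations used in practice. Whether the explicit series \eqref{f:Hm} leads to a more efficient calibration of the test could be examined in future work.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\subsection*{S1. Classical facts}

Besides the law of large numbers, the multivariate central limit theorem, Slutsky's lemma, the continuous mapping theorem, and the Cram\'er--Wold device, we use the following facts.

\begin{enumerate}
\item[(A)] If real random variables satisfy $W_n\dto W$, then $\E[|W|]\le\liminf_n\E[|W_n|]$. If also $\sup_n\E[W_n^2]<\infty$, then $\E[W_n]\to\E[W]$ \cite[Theorems 25.11 and 25.12]{billingsley}.

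\item[(B)] If $\E[|W|^r]\le K^r r!$ for some $K<\infty$ and all $r\in\mathbb N$, and $\E[W_n^r]\to\E[W^r]$ for all $r\in\mathbb N$, then $W_n\dto W$ \cite[Theorems 30.1 and 30.2]{billingsley}.

\item[(C)] The normalized Hermite polynomials $h_0=1$, $h_1(z)=z$, $h_2(z)=(z^2-1)/\sqrt2,\dots$ are orthonormal under $\mathcal N(0,1)$, and their generating function gives
\[
e^{itz}=\psi_0(t)\sum_{j\ge0}\frac{(it)^j}{\sqrt{j!}}\,h_j(z),\qquad t,z\in\mathbb R
\]
\cite[Chapter 18]{nist}. The coefficients are square summable, so the series also converges in $L^2(\mathcal N(0,1))$.

\item[(D)] For centered i.i.d.\ complex random variables $\xi_1,\dots,\xi_n$ and $r\in\mathbb N$,
\[
\E\Bigl[\Bigl|n^{-1/2}\sum_{k=1}^n\xi_k\Bigr|^{2r}\Bigr]\le r^{2r}\,\E\bigl[|\xi_1|^{2r}\bigr].
\]
Indeed, assume that the right side is finite and expand $|\sum_k\xi_k|^{2r}$. A term in which some index occurs exactly once has mean zero. The other terms contain at most $r$ distinct indices, so there are at most $n^rr^{2r}$ of them. By H\"older's inequality, the mean of each is at most $\E[|\xi_1|^{2r}]$ in modulus.
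\end{enumerate}

\subsection*{S2. Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:U}]
Let $Z_k=(X_k-\mu)/\sigma$, with sample mean $\bar Z$ and sample standard deviation $S_Z=S_X/\sigma$, so that $Z_k=\bar Z+S_ZR_k$. Put $A_n=\sqrt n\,\bar Z$, $B_n=\sqrt n\,(S_Z-1)$, and
\[
C_n=\frac1{\sqrt n}\sum_k(Z_k^2-1),\qquad
V_n(t)=\frac1{\sqrt n}\sum_k\bigl(e^{itZ_k}-\psi_0(t)\bigr).
\]
By (D), each moment of $|A_n|$, $|C_n|$, and $|V_n(t)|$ is bounded uniformly in $n$ and $t$. Since
\[
(S_Z+1)B_n=C_n-A_n^2/\sqrt n,
\]
we have $|B_n|\le|C_n|+A_n^2$, so the same holds for $|B_n|$. Hence $S_Z=1+\oP$ and $B_n=C_n/2+\oP$.

Now let $\delta_k=R_k-Z_k=(1-S_Z)R_k-\bar Z$. From $\sum_kR_k=0$ and $\sum_kR_k^2=n$, we obtain the identity
\begin{equation}\label{f:identity}
\sum_k\delta_k^2=A_n^2+B_n^2 .
\end{equation}
Both (i) and (ii) follow by applying it to
\begin{equation}\label{f:difference}
U_n(t)-V_n(t)=\frac1{\sqrt n}\sum_k e^{itZ_k}\bigl(e^{it\delta_k}-1\bigr).
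\end{equation}
By $|e^{ix}-1|\le|x|$ and the Cauchy--Schwarz inequality, \eqref{f:difference} is at most $\tau(A_n^2+B_n^2)^{1/2}$ in modulus. This proves (ii).

For (i), fix $t$. By $|e^{ix}-1-ix|\le x^2/2$, replacing $e^{it\delta_k}-1$ by $it\delta_k$ changes \eqref{f:difference} by at most $t^2(A_n^2+B_n^2)/(2\sqrt n)=\oP$. As $\sqrt n\,\delta_k=-(A_n+B_nZ_k)/S_Z$, this gives
\[
U_n(t)=V_n(t)-\frac{it}{S_Z}\Bigl(A_n\cdot\frac1n\sum_ke^{itZ_k}+B_n\cdot\frac1n\sum_kZ_ke^{itZ_k}\Bigr)+\oP .
\]
By the law of large numbers, the two averages tend to $\psi_0(t)$ and $it\psi_0(t)$. Therefore
\begin{equation}\label{f:expansion}
U_n(t)=\bigl[V_n(t)-it\psi_0(t)A_n+t^2\psi_0(t)B_n\bigr]+\oP=\frac1{\sqrt n}\sum_kg(Z_k,t)+\oP,
\end{equation}
where, by (C),
\[
g(z,t)=e^{itz}-\psi_0(t)\Bigl(1+itz-\frac{t^2}2(z^2-1)\Bigr)=\psi_0(t)\sum_{j\ge3}\frac{(it)^j}{\sqrt{j!}}\,h_j(z).
\]
Like the $N_j$, the variables $h_j(Z_1)$, $j\ge3$, are real, centered, and orthonormal. The real and imaginary parts of $g(Z_1,\cdot)$ thus have the same means and covariances as those of \eqref{f:G0}, and (i) follows from the multivariate central limit theorem.
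\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
For $m\le M+1$ and $|t|\le\tau$, let $a=\widehat\psi_X^*(t/\sqrt m)$ and $b=\psi_0(t/\sqrt m)$. Then $b^m=\psi_0(t)$, and so
\[
\sqrt n\,\bigl(a^m-\psi_0(t)\bigr)=c_m^{(n)}(t)\,U_n(t/\sqrt m),\qquad c_m^{(n)}(t)=\sum_{l=0}^{m-1}a^l\,b^{m-1-l}.
\]
By Proposition~\ref{prop:U}, $a\to b$ in probability. Hence $c_m^{(n)}(t)$ tends in probability to
\[
c_m(t)=m\,b^{m-1}=m\,\psi_0(t)/\psi_0(t/\sqrt m).
\]
Both coefficients are at most $m$ in modulus, because $|a|,|b|\le1$. We now have the exact formulas
\begin{align*}
\sqrt n\,D_m^{(n)}(t)&=c_{m+1}^{(n)}(t)\,U_n(t/\sqrt{m+1})-c_m^{(n)}(t)\,U_n(t/\sqrt m),\\
\psi_0(t)H_m^{(n)}(t)&=c_{m+1}(t)\,U_n(t/\sqrt{m+1})-c_m(t)\,U_n(t/\sqrt m),\\
\psi_0(t)H_m(t)&=c_{m+1}(t)\,G_0(t/\sqrt{m+1})-c_m(t)\,G_0(t/\sqrt m).
\end{align*}
Thus (i) follows from Proposition~\ref{prop:U} and Slutsky's lemma, and (ii) follows from Proposition~\ref{prop:U} and the bound on the coefficients.
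\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
By (A), the process $F$ inherits the moment bounds (ii). For $t_1,\dots,t_r\in[-\tau,\tau]$, the product $F_n(t_1)\cdots F_n(t_r)$ converges in distribution to $F(t_1)\cdots F(t_r)$. By H\"older's inequality and (ii), its second moment is bounded uniformly in $n$ and $t_1,\dots,t_r$. Its expectation is therefore uniformly bounded and, by (A), converges to $\E[F(t_1)\cdots F(t_r)]$. Fubini's theorem gives
\[
\E\Bigl[\Bigl(\int wF_n\,dt\Bigr)^r\Bigr]=\int_{[-\tau,\tau]^r}\E\bigl[F_n(t_1)\cdots F_n(t_r)\bigr]\,w(t_1)\cdots w(t_r)\,dt_1\cdots dt_r,
\]
and likewise for $F$. The claim follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
By \eqref{f:Hm}, $|H_m(t)|\le\Xi$, so that $|Q_m|\le\Xi^2\int|w|\,dt$. With $\kappa=\sum_{j\ge3}\tau^j/\sqrt{j!}$, Minkowski's inequality gives
\[
\E[\Xi^{2r}]\le\kappa^{2r}\,\E[N_3^{2r}]\le(2\kappa^2)^r\,r!,
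\]
which proves the moment bound.

Next, choose $j\ge3$ such that $I_j=\int w(t)\psi_0(t)^2t^{2j}\,dt\ne0$. For $w\ge0$, one can take $j=3$. In general, if all $I_j$ vanished, then $(w(t)+w(-t))\psi_0(t)^2t^6$ would be orthogonal on $[0,\tau]$ to all polynomials in $t^2$, hence to all continuous functions, and $w$ would be odd almost everywhere.

Conditionally on $(N_l)_{l\ne j}$, the variable $Q_m$ is a quadratic polynomial in $N_j$ with leading coefficient $\lambda_{m,j}^2I_j/j!\ne0$. It takes any given value for at most two values of $N_j$, and hence with probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix real numbers $u_m,v_m$, $m=1,\dots,M$. By Lemma~\ref{lem:D} and the continuous mapping theorem,
\[
\sum_m\Bigl(u_m\bigl|\sqrt n\,D_m^{(n)}\bigr|^2+v_m\bigl|\psi_0H_m^{(n)}\bigr|^2\Bigr)\ \rightsquigarrow\ \sum_m(u_m+v_m)\,|\psi_0H_m|^2 .
\]
By Lemma~\ref{lem:int}, all moments of
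\[
L_n=\sum_m\bigl(u_m\,n\Delta_m^{(n)}+v_m\,Q_m^{(n)}\bigr)\qquad\text{converge to those of}\qquad L=\sum_m(u_m+v_m)\,Q_m .
\]
By Lemma~\ref{lem:Q} and Minkowski's inequality, $L$ satisfies the growth condition in (B). Hence $L_n\dto L$, and the Cram\'er--Wold device yields
\begin{equation}\label{f:joint}
\bigl(n\Delta_m^{(n)},\,Q_m^{(n)}\bigr)_{m\le M}\ \dto\ (Q_m,\,Q_m)_{m\le M}.
\end{equation}
Taking one coefficient equal to $1$ and the others equal to $0$ shows that the means of $n\Delta_m^{(n)}$ and $Q_m^{(n)}$ tend to $\E[Q_m]$ and that their variances tend to $\Var(Q_m)>0$. In particular, these variances are positive for large $n$. Since $T_m^{(n)}$ is unchanged when $\Delta_m^{(n)}$ is replaced by $n\Delta_m^{(n)}$, \eqref{f:main} follows from \eqref{f:joint} and Slutsky's lemma. The statements on $T^{(n)}$ and $\widetilde T^{(n)}$ follow because $x\mapsto\max_m|x_m|$ is continuous.
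\end{proof}

\end{document}
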